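# A Short Proof of the Error Recursion for Distributed Learning with Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Wang, Kolar, Srebro and Zhang (2016), which bounds the error of a distributed sparse estimator by its error in the previous round. The probabilistic part is one application of Hoeffding's inequality, conditional on the data. The deterministic part is one scalar Taylor expansion followed by a single inequality, from which the $\ell_1$ and $\ell_2$ bounds are both read off. Under the original assumptions we obtain the original conclusions, with equal or smaller constants and for all rounds at once. One coefficient in the regularization parameter, printed as 2, is taken to be 4, the value used in the original proof. A counterexample shows that the theorem is false with the printed value.

## 1 Introduction

Consider estimating a sparse minimizer $\beta^*\in\mathbb R^p$ of the risk

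$$\mathbb E\,[\ell(Y,\langle X,\beta\rangle)], \tag{1.1}$$

where $\ell$ is convex in its second argument. The data are $N=nm$ independent copies of $(X,Y)$, and machine $j\in[m]$ stores $\{x_{ji},y_{ji}\}_{i=1}^n$. The EDSL algorithm of Wang et al. (2016) repeatedly solves an $\ell_1$ regularized problem on the first machine, correcting its gradient with gradients sent by the others. Their Theorem 3.3 is a recursion for the estimation error, and their bounds on communication rest on it. This paper gives a simpler proof of that theorem. Numbering and constants attributed to them refer to the arXiv version of May 2016.

**Notations** We write $[n]=\{1,\dots,n\}$. The support of $\beta^*$ is $S$, its size is $s$, and $v_S$ is the restriction of a vector $v$ to $S$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Primes on $\ell$ are derivatives in the second argument. The local and pooled losses are

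$$\mathcal L_j(\beta)=\frac1n\sum_{i\in[n]}\ell(y_{ji},\langle x_{ji},\beta\rangle),\qquad \bar{\mathcal L}=\frac1m\sum_{j\in[m]}\mathcal L_j .$$

For $\delta\in(0,1)$ and the iterate $\widehat\beta_t$ of round $t$, we put

$$g=\|\nabla\bar{\mathcal L}(\beta^*)\|_\infty,\qquad B=\max_{j,i}\|x_{ji}\|_\infty,\qquad \varepsilon=\sqrt{\frac{\log(2p/\delta)}{n}},\qquad e_t=\|\widehat\beta_t-\beta^*\|_1 .$$

### 1.1 Overview of main results

Let $L$ and $M$ bound the second and third derivatives of the loss, and let $\kappa$ be the restricted strong convexity constant of $\mathcal L_1$. Wang et al. state that, with probability at least $1-\delta$,

$$\|\widehat\beta_{t+1}-\beta^*\|_1\le\frac{s}{\kappa}\left(48g+48LB^2\varepsilon e_t+48MB^3e_t^2\right), \tag{1.2}$$

$$\|\widehat\beta_{t+1}-\beta^*\|_2\le\frac{\sqrt s}{\kappa}\left(12g+12LB^2\varepsilon e_t+4MB^3e_t^2\right), \tag{1.3}$$

when the regularization parameter is

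$$\lambda_{t+1}=2g+c\,LB^2\varepsilon e_t+2MB^3e_t^2 . \tag{1.4}$$

Their statement has $c=2$, whereas the inequality used in their Appendix A.2 requires $c=4$. Proposition 4.1 shows that the statement with $c=2$ is false, so we prove it with $c=4$. We obtain both (1.2) and (1.3) with the coefficients $(4,8,4)$, simultaneously for all $t$, with probability at least $1-\delta^2/2$.

The proof removes three parts of the original argument.

- **The population Hessian.** The original proof compares the local and pooled Hessians separately with their expectation. We condition on the data and choose the first machine's sample at random, so that the pooled Hessian is itself the expectation. This also makes the random quantity $B$ a constant, as Hoeffding's inequality requires.
- **The separate cone lemma.** The original proof invokes optimality once to place the error in a cone and again to bound it. We invoke it once, after expanding a single function of one real variable.
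- **The conversion between norms.** The original proof derives the $\ell_2$ bound and then converts it to $\ell_1$. In ours, the two bounds come from the two nonnegative terms of one inequality.

The complete proof is Appendices A.1 and A.2. Beyond calculus and elementary norm inequalities, it uses only Hoeffding's inequality. Table 1 compares it with the closest arguments.

| Analysis | Local versus pooled Hessian | Sparse estimation step |
|---|---|---|
| Wang et al. (2016) | two concentration bounds, via the population Hessian | cone lemma, $\ell_2$ bound, conversion to $\ell_1$ |
| Jordan et al. (2019), general theorem | left in the condition on $\lambda$ | quoted from Negahban et al. (2012) |
| This paper | one concentration bound | one inequality |

Table 1: The steps used by different analyses of one round.

### 1.2 Related Work

The gradient correction goes back to Shamir et al. (2014). Its $\ell_1$ regularized form was studied concurrently by Wang et al. (2016) and Jordan et al. (2019). These are the closest works, and the plan of expanding the correction around $\beta^*$ is theirs. Jordan et al. also isolate the entrywise difference between the local and pooled Hessians. Ren and Haupt (2017) analyze a truncated variant, and the corresponding term in their regularization parameter already has the coefficient 4. Fan et al. (2023) prove contraction under strong convexity on a ball and closeness of Hessians in operator norm, neither of which is assumed here. Later developments include bootstrap inference (Yu et al., 2021), scalable solvers (Lu et al., 2024) and robustness to faulty machines (Y. Wang et al., 2026). We know of no shorter complete proof of the recursion.

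Our tools are classical. Exchanging observations at random between samples is the symmetrization device of Vapnik and Chervonenkis (1971). Treating the data as fixed and the subsample as random is common in distributed optimization (Shamir, 2016) and in sub-sampled Newton methods (Xu et al., 2020). Keeping the $\ell_1$ error on the left of the basic inequality is familiar from the lasso (Bickel et al., 2009; Bühlmann and van de Geer, 2011). Our contribution is the short route through these tools, together with the counterexample.

## 2 Methodology

We describe EDSL through the discrepancy between the pooled loss and the loss of the first machine,

$$F=\bar{\mathcal L}-\mathcal L_1 .$$

The first machine starts from

$$\widehat\beta_0\in\arg\min_\beta\ \mathcal L_1(\beta)+\lambda_0\|\beta\|_1 . \tag{2.1}$$

In round $t$ it broadcasts $\widehat\beta_t$, collects the gradients $\nabla\mathcal L_j(\widehat\beta_t)$, and computes

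$$\widehat\beta_{t+1}\in\arg\min_\beta\ \mathcal L_1(\beta)+\langle\nabla F(\widehat\beta_t),\beta\rangle+\lambda_{t+1}\|\beta\|_1 . \tag{2.2}$$

Regularization parameters are positive throughout, as is implicit in the original proof, which divides by them.

## 3 Theoretical Results

We keep the two assumptions of Wang et al. (2016). All proofs are in the Appendix.

**Assumption 3.1.** *The loss is convex and three times differentiable in its second argument. In that argument, $\ell'$ is $L$-Lipschitz and $|\ell'''|\le M$.*

In particular $0\le\ell''\le L$. Convexity also gives, for every $\Delta\in\mathbb R^p$,

$$D(\Delta):=\mathcal L_1(\beta^*+\Delta)-\mathcal L_1(\beta^*)-\langle\nabla\mathcal L_1(\beta^*),\Delta\rangle\ \ge\ 0 .$$

**Assumption 3.2.** *There is $\kappa>0$ such that $D(\Delta)\ge\kappa\|\Delta\|_2^2$ whenever $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$, or equivalently, whenever $\|\Delta\|_1\le4\|\Delta_S\|_1$.*

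**Theorem 3.3.** *Under Assumption 3.1, the following is true with probability at least $1-\delta^2/2$. If Assumption 3.2 holds, then for every $t\ge0$ with*

$$\lambda_{t+1}\ge2g+4LB^2\varepsilon e_t+2MB^3e_t^2, \tag{3.1}$$

*every solution of (2.2) satisfies*

$$\|\widehat\beta_{t+1}-\beta^*\|_1\le\frac{2s\lambda_{t+1}}{\kappa}\qquad\text{and}\qquad\|\widehat\beta_{t+1}-\beta^*\|_2\le\frac{2\sqrt s\,\lambda_{t+1}}{\kappa}. \tag{3.2}$$

With equality in (3.1) we have $2\lambda_{t+1}=4g+8LB^2\varepsilon e_t+4MB^3e_t^2$, so (3.2) implies (1.2) and (1.3) term by term. One event serves all rounds, so the recursion can be iterated with no loss in probability.

**Corollary 3.4.** *Suppose that both assumptions hold, and that for every $t$ we have equality in (3.1) and $MBe_t\le L\varepsilon$. Let $a=12sLB^2\varepsilon/\kappa$. On the event of Theorem 3.3, for every $t\ge 0$,*

$$\max\left\{\|\widehat\beta_{t+1}-\beta^*\|_1,\ \sqrt s\,\|\widehat\beta_{t+1}-\beta^*\|_2\right\}\le\frac{4sg}{\kappa}\sum_{k=0}^ta^k+a^{t+1}e_0 .$$

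This recovers Corollary 3.4 of Wang et al., whose contraction factor is $8a$.

### 3.1 Sketch of Proof

The event in the theorem is supplied by our only lemma, which does not involve the iterates.

**Lemma 3.5.** *Under Assumption 3.1, with probability at least $1-\delta^2/2$,*

$$\|\nabla^2F(\beta^*)\|_\infty\le2LB^2\varepsilon .$$

Let $\Delta=\widehat\beta_{t+1}-\beta^*$. We expand $\langle\nabla F(\cdot),\Delta\rangle$ along the segment from $\beta^*$ to $\widehat\beta_t$. The three terms of (3.1) correspond to the terms of order zero, one and two. Comparing the objective in (2.2) at $\widehat\beta_{t+1}$ and at $\beta^*$ then gives

$$D(\Delta)+\frac{\lambda_{t+1}}2\|\Delta\|_1\le2\lambda_{t+1}\|\Delta_S\|_1 . \tag{3.3}$$

This inequality shows that Assumption 3.2 applies to $\Delta$, and completing a square in it gives both bounds.

**Remark 1.** Avoiding the population Hessian also closes a gap. The original proof bounds the distance between the local and population Hessians by a multiple of $LB^2\varepsilon$, which can fail when $B$ is the sample maximum. Take squared loss, $p=1$, and $X\in\{0,1\}$ with $0<\mathbb P(X=1)\ll1/N$. With high probability both $B$ and the local Hessian vanish, while the population Hessian is positive.

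## 4 Illustrative Examples

The two examples below concern the coefficient $c$ in (1.4). The proof of Theorem 3.3 does not depend on them.

### 4.1 Sparse Linear Regression

For the squared loss $\ell(y,b)=\frac12(y-b)^2$ we have $L=1$ and $M=0$. The printed value $c=2$ already fails here.

**Proposition 4.1.** *For every $\delta\in(0,1)$ there are $n,m,p$ and a linear model with $s=2$, features in $[-1,1]^p$ and independent Gaussian noise, for which the following has probability greater than $\delta$. Assumption 3.2 holds with $\kappa=10^{-7}$, and yet (1.2) fails at $t=0$ whenever $\lambda_0\ge2\|\nabla\mathcal L_1(\beta^*)\|_\infty$ and $\lambda_1$ is given by (1.4) with $c=2$.*

The design has an almost flat direction just outside the cone of Assumption 3.2. The dimension is very large, and the example has no effect on the rates claimed by Wang et al.

### 4.2 Nonnegative Features

Suppose that all features are nonnegative, as with counts or indicators. The variables $V_i$ in Appendix A.1 then lie in $[0,LB^2]$, so that proof applies with $R=LB^2$ and halves the bound in Lemma 3.5. For such data, Theorem 3.3 holds with the printed value $c=2$.

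## 5 Conclusion and Discussion

The error recursion for EDSL follows from one conditional concentration bound and one deterministic inequality. Independence of the observations enters only through exchangeability, so the proof also covers a fixed data set that is shuffled uniformly and then split across machines. Optimality of $\widehat\beta_{t+1}$ enters only through a comparison with $\beta^*$, so the bounds cover any approximate solution whose objective value is at most that of $\beta^*$. We have not determined the smallest $c$ for which (1.2) and (1.3) hold in general.

## A Appendix

We use the inequality of Hoeffding (1963, Theorem 2) in the following form. If $V_1,\dots,V_n$ are independent and lie in a fixed interval of length $R\ge0$, and $\bar V$ is their average, then for every $\varepsilon>0$,

$$\mathbb P\left(|\bar V-\mathbb E\bar V|>R\varepsilon\right)\le2\exp(-2n\varepsilon^2).$$

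### A.1 Proof of Lemma 3.5

*Proof.* Draw $J_1,\dots,J_n$ uniformly from $[m]$, independently of each other and of the data. For each $i$, exchange observation $(1,i)$ with observation $(J_i,i)$. This preserves the law of the data, so it suffices to prove the lemma after the exchange. It also leaves $\bar{\mathcal L}$ and $B$ unchanged.

Condition on the data before the exchange. Entry $(k,l)$ of the new $\nabla^2\mathcal L_1(\beta^*)$ is the average of the independent variables

$$V_i=\ell''\big(y_{J_ii},\langle x_{J_ii},\beta^*\rangle\big)\,(x_{J_ii})_k\,(x_{J_ii})_l\in[-LB^2,LB^2],$$

and its expectation is entry $(k,l)$ of $\nabla^2\bar{\mathcal L}(\beta^*)$. By Hoeffding's inequality with $R=2LB^2$ and a union bound over the $p^2$ entries, the lemma fails with conditional probability at most $2p^2\exp(-2n\varepsilon^2)=\delta^2/2$. Now average over the data. □

### A.2 Proof of Theorem 3.3

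*Proof.* Work on the event of Lemma 3.5 and fix $t$. Write $\lambda=\lambda_{t+1}$, $u=\widehat\beta_t-\beta^*$, $\Delta=\widehat\beta_{t+1}-\beta^*$ and

$$\varphi(\theta)=\langle\nabla F(\beta^*+\theta u),\Delta\rangle .$$

Then $\varphi'(0)=u^\top\nabla^2F(\beta^*)\Delta$, and $\varphi''$ is a difference of two averages of terms $\ell'''\cdot\langle x_{ji},u\rangle^2\langle x_{ji},\Delta\rangle$. Hölder's inequality gives

$$\varphi(0)\ge-\langle\nabla\mathcal L_1(\beta^*),\Delta\rangle-g\|\Delta\|_1,\qquad|\varphi'(0)|\le2LB^2\varepsilon e_t\|\Delta\|_1,\qquad|\varphi''|\le2MB^3e_t^2\|\Delta\|_1 .$$

By Taylor's theorem and (3.1),

$$\varphi(1)\ge-\langle\nabla\mathcal L_1(\beta^*),\Delta\rangle-\frac\lambda2\|\Delta\|_1 .$$

The objective in (2.2) is no larger at $\beta^*+\Delta$ than at $\beta^*$, and $\beta^*$ vanishes off $S$. Hence

$$\mathcal L_1(\beta^*+\Delta)-\mathcal L_1(\beta^*)+\varphi(1)\le\lambda\left(\|\beta^*\|_1-\|\beta^*+\Delta\|_1\right)\le\lambda\left(2\|\Delta_S\|_1-\|\Delta\|_1\right).$$

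The last two displays give (3.3). Since $D(\Delta)\ge0$, it forces $\|\Delta\|_1\le4\|\Delta_S\|_1$, so $D(\Delta)\ge\kappa\|\Delta\|_2^2$. Insert this and $\|\Delta_S\|_1\le\sqrt s\|\Delta\|_2$ into (3.3), and complete the square:

$$\kappa\left(\|\Delta\|_2-\frac{\sqrt s\,\lambda}{\kappa}\right)^2+\frac\lambda2\|\Delta\|_1\le\frac{s\lambda^2}{\kappa}.$$

Each term on the left is therefore at most $s\lambda^2/\kappa$, which gives the two bounds in (3.2). □

### A.3 Proof of Corollary 3.4

*Proof.* The hypotheses give $\lambda_{t+1}\le2g+6LB^2\varepsilon e_t$. By (3.2), both $e_{t+1}$ and $\sqrt s\,\|\widehat\beta_{t+1}-\beta^*\|_2$ are at most $4sg/\kappa+ae_t$. The claim follows by induction on $t$. □

### A.4 Proof of Proposition 4.1

*Proof.* Let $\zeta,\xi_3,\dots,\xi_p$ be uniform random signs and let $\eta$ be standard normal, all independent. Take $m=n^3$ and

$$X=(1,\ 0.031\zeta,\ 0.01\zeta+0.99\xi_3,\ \dots,\ 0.01\zeta+0.99\xi_p),$$

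$$\beta^*=(0.99,\ 0.01,\ 0,\dots,0),\qquad Y=\langle X,\beta^*\rangle+n\eta .$$

Then $B=1$ and $S=\{1,2\}$. Put $r=2\cdot10^{11}$ and $\omega=\sqrt{\log(2p/\delta)}$. We fix $p$ below and let $n\to\infty$; "with high probability" refers to this limit. Let $H_1$ and $\bar H$ be the Hessians of $\mathcal L_1$ and $\bar{\mathcal L}$. Then $H_1\to\Sigma=\mathbb E[XX^\top]$ in probability.

*Restricted strong convexity.* For $\Delta\in\mathbb R^p$ let $A=3.1\Delta_2+\sum_{k\ge3}\Delta_k$. Then

$$Q:=\Delta^\top\Sigma\Delta=\Delta_1^2+10^{-4}A^2+0.99^2\sum_{k\ge3}\Delta_k^2 ,$$

so $\Sigma$ is positive definite. On the cone of Assumption 3.2 we have $|A|\ge0.1|\Delta_2|-3|\Delta_1|$. This gives $|\Delta_2|\le1030\sqrt Q$ and $\|\Delta\|_2^2\le2\cdot10^6Q$. Since $D(\Delta)=\frac12\Delta^\top H_1\Delta$, with high probability Assumption 3.2 holds with $\kappa=10^{-7}$ and (2.2) has a unique solution.

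*The initial point.* The first coordinate of $\nabla\mathcal L_1(\beta^*)$ is $-\sum_i\eta_{1i}$, whose absolute value tends to infinity in probability. Also $\|\nabla\mathcal L_1(0)-\nabla\mathcal L_1(\beta^*)\|_\infty\le1$. With high probability, therefore, $\lambda_0>\|\nabla\mathcal L_1(0)\|_\infty$, which forces $\widehat\beta_0=0$ and $e_0=1$. In that case $\lambda_1$ equals

$$\lambda:=2g+2\omega/\sqrt n,$$

and (1.2) reads $\|\widehat\beta_1-\beta^*\|_1\le48\lambda/\kappa$. Since $g=O_P(n/\sqrt N)=O_P(1/n)$, we have $\sqrt n\lambda\to2\omega$ in probability.

*An almost flat direction.* For $k\ge3$, let $Z_k$ be $\sqrt n$ times the difference between the pooled average of $\xi_k\langle X,\beta^*\rangle$ and its average on the first machine, in that order. The variable $\langle X,\beta^*\rangle=0.99+0.00031\zeta$ is independent of the $\xi_k$, and the pooled part of $Z_k$ has variance at most $1/m$. By the central limit theorem, the $Z_k$ converge jointly to independent $\mathcal N(0,\tau^2)$ variables with $\tau\ge0.99$.

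Each limit variable exceeds $1.38\omega$ with probability at least $\mathbb P(\mathcal N(0,1)>1.4\omega)$, which is $p^{-0.98+o(1)}$ as $p\to\infty$. The number of exceedances is thus binomial with mean tending to infinity. Choose $\delta'\in(\delta,1)$, and fix $p$ so that this number is at least $r$ with probability greater than $\delta'$. For large $n$, with probability greater than $\delta'$, there is then a set $K$ of $r$ indices with $Z_k>1.38\omega$ for all $k\in K$.

Let $v$ have entry $1$ at coordinate $2$, entries $-3.1/r$ on $K$, and zeros elsewhere. Then $\|v\|_1=4.1$ and $\langle X,v\rangle=-(3.069/r)\sum_{k\in K}\xi_k$. It follows that

$$\sqrt n\,v^\top(H_1-\bar H)\beta^*=\frac{3.069}r\sum_{k\in K}Z_k>4.23\,\omega .$$

It also follows that $\|\Sigma v\|_\infty<3.1/r$. So with high probability $\|H_1v\|_\infty\le4/r$, simultaneously for all choices of $K$.

*Failure of the bound.* On the events above, suppose that $\Delta=\widehat\beta_1-\beta^*$ satisfies $\|\Delta\|_1\le48\lambda/\kappa$. With high probability $48\lambda/\kappa<0.01$, so the second coordinate of $\widehat\beta_1$ is positive. The gradient of the smooth part of (2.2) at $\widehat\beta_1$ is

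$$G=H_1\Delta+(H_1-\bar H)\beta^*+\nabla\bar{\mathcal L}(\beta^*).$$

Optimality gives $G_2=-\lambda$ and $\|G\|_\infty\le\lambda$, and so $\langle v,G\rangle\le2.1\lambda$. Moreover $|v^\top H_1\Delta|\le192\lambda/(r\kappa)\le0.01\lambda$. Hence

$$4.23\,\omega\le\sqrt n\,(2.11\lambda+4.1g).$$

The right side tends to $4.22\,\omega$ in probability, so this inequality has probability tending to zero. Thus Assumption 3.2 holds and (1.2) fails with probability at least $\delta'-o(1)$, which exceeds $\delta$ for large $n$. □

## References

P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37:1705–1732, 2009.

P. Bühlmann and S. van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

J. Fan, Y. Guo, and K. Wang. Communication-efficient accurate statistical estimation. *Journal of the American Statistical Association*, 2023. arXiv:1906.04870.

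W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

M. I. Jordan, J. D. Lee, and Y. Yang. Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 2019. arXiv:1605.07689.

F. Lu, R. R. Curtin, E. Raff, F. Ferraro, and J. Holt. High-dimensional distributed sparse classification with scalable communication-efficient global updates. *KDD*, 2024. arXiv:2407.06346.

S. N. Negahban, P. Ravikumar, M. J. Wainwright, and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*, 27:538–557, 2012.

J. Ren and J. Haupt. Communication-efficient algorithm for distributed sparse learning via two-way truncation. arXiv:1709.00537, 2017.

O. Shamir. Without-replacement sampling for stochastic gradient methods: Convergence results and application to distributed optimization. arXiv:1603.00570, 2016.

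O. Shamir, N. Srebro, and T. Zhang. Communication efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014. arXiv:1312.7853.

V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

J. Wang, M. Kolar, N. Srebro, and T. Zhang. Efficient distributed learning with sparsity. arXiv:1605.07991, 2016. A later version appeared in *ICML*, PMLR 70:3636–3645, 2017.

Y. Wang, L. Zhang, and K. Li. Byzantine-robust distributed sparse learning revisited. arXiv:2605.13283, 2026.

P. Xu, F. Roosta, and M. W. Mahoney. Newton-type methods for non-convex optimization under inexact Hessian information. *Mathematical Programming*, 2020. arXiv:1708.07164.

Y. Yu, S.-K. Chao, and G. Cheng. Distributed bootstrap for simultaneous inference under high dimensionality. arXiv:2102.10080, 2021.
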